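\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\newtheoremstyle{sc}{3pt}{3pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{sc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Limiting Behavior of the Self-Consistent Power-Expected-Posterior Bayes Factor in Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary:}
The Jeffreys power-expected-posterior (J-PEP) prior averages posteriors over imaginary data that come from the constant model. An analyst who adopts it, however, predicts data from a mixture of all the models. In this paper we ask whether these two distributions can be made to coincide, and what this does to the Bayes factor. For every design and all positive prior model probabilities, we prove that there is exactly one location-scale invariant solution, and that its prior for the slopes is proper and can be sampled exactly. We then prove that self-consistency alone forces the Bayes factor to follow the BIC \textit{uniformly in the design and the data}, with an explicit finite-sample bound whose leading constant is optimal. No such bound holds for J-PEP. The resulting procedure avoids the conditional Lindley paradox for every design, and its consistency, in fixed or increasing dimension, needs no upper bound on the signal. In orthogonal designs with independent inclusion of covariates, the limiting prior makes the slopes independent, with exponential tails.

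\section{Introduction}

\citet{pb} made the priors of competing models compatible by letting all of them learn from the same imaginary data $z$. Given a baseline prior $\pi_\ell^N$ and a possibly improper density $m^*$, their expected-posterior prior under model $M_\ell$ is
\begin{equation}\label{epp}
\pi_\ell(\theta_\ell)=\int \pi_\ell^N(\theta_\ell\,|\,z)\,m^*(z)\,dz .
\end{equation}
In the power-expected-posterior (PEP) version of \citet{fnd}, the imaginary data share the design of the $n$ actual observations, and their variance is multiplied by $\delta=n$. The J-PEP prior results when the baseline is the independence Jeffreys prior and $m^*$ is the marginal density $m_0^N$ of the constant model.

\citet{fn16} reduced the J-PEP Bayes factor to a one-dimensional integral. From it they obtained the large-sample approximation
\begin{equation}\label{bic}
-2\log BF_{\ell k}\approx BIC_\ell-BIC_k,\qquad BIC_\ell=n\log RSS_\ell+d_\ell\log n ,
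\end{equation}
as \citet{cas} had done for intrinsic priors. Later work treats information consistency \citep{fn17}, increasing dimensions \citep{fip} and the representation of the prior as a mixture of $g$-priors \citep{fn22}. In these papers the imaginary data come from a single reference model.

Here we consider a finite set $\mathcal M$ of Gaussian regression models, with prior probabilities $w_\ell>0$. Under $M_\ell$,
$$
Y\sim N_n(\mu,\sigma^2 \mathrm I_n),\qquad \mu=X_\ell\beta_\ell\in V_\ell ,
$$
where the column space $V_\ell$ has dimension $d_\ell<n$. The spaces $V_\ell$ are distinct, and all contain the space $V_0$ of the constant model $M_0\in\mathcal M$. Nothing else is assumed about the design. We denote by $H_\ell$ the orthogonal projection on $V_\ell$, and we set
$$
P_\ell=\mathrm I_n-H_\ell,\quad Q_\ell=H_\ell-H_0,\quad \nu_\ell=n-d_\ell,\quad q_\ell=d_\ell-d_0,\quad RSS_\ell=|P_\ell y|^2 .
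$$
Residual sums of squares are assumed positive. The symbols $\eps,\eps'$ stand for $N_n(0,\mathrm I_n)$ vectors and $\chi_\nu$ for the square root of a $\chi^2_\nu$ variable, all independent.

With $\tau^2=n\sigma^2$, the normalized power likelihood is the density $\varphi_\tau(z-\mu)$ of $N_n(\mu,\tau^2\mathrm I_n)$, and the baseline prior is $d\mu\,d\tau/\tau$. A draw from the posterior in (\ref{epp}) is therefore
\begin{equation}\label{post}
\tau=|P_\ell z|/\chi_{\nu_\ell},\qquad \mu=H_\ell z+\tau H_\ell\eps' .
\end{equation}
Once the priors $\pi_\ell$ are adopted, they imply their own distribution for $z$. We call $m^*$ \textit{self-consistent} if this is the distribution from which we started, that is, if
\begin{equation}\label{sc}
m^*(z)=\sum_{\ell}w_\ell\int\varphi_\tau(z-\mu)\,\pi_\ell(d\mu,d\tau)\quad\mbox{for almost all } z ,
\end{equation}
with $\pi_\ell$ given by (\ref{epp}). We require $m^*$ to be nonnegative, finite almost everywhere, and not zero almost everywhere. The choice $m_0^N$ gives all the weight to $M_0$ and so ignores the probabilities $w_\ell$.

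Section 2 solves (\ref{sc}). Section 3 contains the main result, Theorem \ref{main}: every solution satisfies
$$
\big|-2\log BF_{\ell k}-(BIC_\ell-BIC_k)\big|\le 4\Lambda+\Big(\sqrt{2n\Lambda}+\frac d2\Big)\Big|\log\frac{RSS_k}{RSS_\ell}\Big| ,
$$
where $d=\max(d_\ell,d_k)$ and $\Lambda=d+2-\log\min(w_\ell,w_k)$. Section 4 treats increasing dimensions. Section 5 shows that the constant $2$ under the root is optimal, and identifies the limiting prior.

The closest earlier idea is that of \textit{integral priors} \citep{csr}. There each of two models receives an expected-posterior prior based on the marginal of the other, and the solutions are invariant measures of a Markov chain. We owe the fixed-point viewpoint to that work. To secure a recurrent chain, \citet{cs} constrain the imaginary samples, while \citet{scr} treat several models by adding copies with compact parameter spaces. Equation (\ref{sc}) uses one $m^*$ for all models, together with the full-sample power likelihood, and it is solved without truncation. Our main concern is what the fixed-point property implies for the Bayes factor.

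Uniformity in (\ref{bic}) is related to the \textit{conditional Lindley paradox} of \citet{shm14,shm16}. Under the hyper-$g$ and robust priors, a large coefficient shared by two nested models drives the Bayes factor of the larger one to zero. These authors obtain a positive lower bound with prespecified orthogonal blocks. \citet{pr} obtain one with unknown blocks and an orthogonal design. The inequality above is two-sided and explicit, and it covers all designs and non-nested pairs.

\section{The S-PEP prior distribution}

The density $m_0^N(z)\propto|P_0z|^{-\nu_0}$ satisfies
\begin{equation}\label{inv}
m^*(cz+v)=c^{-\nu_0}m^*(z),\qquad c>0,\ v\in V_0 .
\end{equation}
In this section we look for solutions of (\ref{sc}) with the same invariance. We use the right Haar measure $\lambda(dv,dr)=dv\,dr/r$ on $V_0\times(0,\infty)$, whose role in model comparison is explained by \citet{bpv}. It is preserved by each map
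\begin{equation}\label{haar}
(v,r)\mapsto(v+rb,\,rc),\qquad b\in V_0,\ c>0 .
\end{equation}

Write $z=v+ru$, with $v=H_0z$ and $u$ in the unit sphere $\mathbb S$ of $V_0^\perp$. Since $dz=dv\,r^{\nu_0-1}dr\,du$, condition (\ref{inv}) says that
$$
m^*(z)\,dz=\lambda(dv,dr)\,\zeta(du),
$$
where $\zeta(du)=m^*(u)\,du$ is a $\sigma$-finite measure on $\mathbb S$. For the parameters we use the coordinates $(H_0\mu,\tau,\eta)$, where $\eta=P_0\mu/\tau$ represents the standardized slopes.

Let $(\mu,\tau)$ be drawn from (\ref{post}) with data $u$, and let $\mathcal A_\ell(u,\cdot)$ be the law of the corresponding $\eta$. Then $(v+r\mu,r\tau)$ is a draw with data $v+ru$, and its coordinates are $(v+rH_0\mu,\,r\tau,\,\eta)$. Integrating first over $(v,r)$ and using (\ref{haar}), we obtain
\begin{equation}\label{prod}
\pi_\ell=\lambda\otimes(\zeta\mathcal A_\ell).
\end{equation}
Similarly, given parameters $(v,\tau,\eta)$, the imaginary data $v+\tau(\eta+\eps)$ have coordinates
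$$
\Big(v+\tau H_0\eps,\ \ \tau|\eta+P_0\eps|,\ \ \frac{\eta+P_0\eps}{|\eta+P_0\eps|}\Big).
$$
Let $\mathcal B(\eta,\cdot)$ be the law of the last coordinate. By (\ref{haar}) again, the right-hand side of (\ref{sc}) is the density of $\lambda\otimes\sum_\ell w_\ell\,\zeta\mathcal A_\ell\mathcal B$.

Under $M_0$ we have $\eta=0$, and $\mathcal B(0,\cdot)$ is the uniform law $\upsilon$ on $\mathbb S$. Hence (\ref{sc}) is equivalent to
\begin{equation}\label{renew}
\zeta=w_0\,\zeta(\mathbb S)\,\upsilon+\zeta\mathcal K,\qquad \mathcal K=\sum_{\ell\ne0}w_\ell\,\mathcal A_\ell\mathcal B .
\end{equation}
Since $\zeta$ is $\sigma$-finite, the first term forces $\zeta(\mathbb S)<\infty$, and we may take $\zeta(\mathbb S)=1$. The kernel $\mathcal K$ has total mass $1-w_0<1$, so iterating (\ref{renew}) gives
$$
\zeta=w_0\sum_{j\ge0}\upsilon\mathcal K^j .
$$
Conversely, this series is an absolutely continuous probability measure that satisfies (\ref{renew}). It is the usual regeneration series of a Markov chain; see \citet{hr}.

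By (\ref{post}), the kernel $\mathcal B\mathcal A_\ell$ is realized by the random map
\begin{equation}\label{map}
\mathcal T_\ell(\eta)=\frac{\chi_{\nu_\ell}}{|P_\ell(\eta+\eps)|}\,Q_\ell(\eta+\eps)+Q_\ell\eps' .
\end{equation}
Substituting the series in (\ref{prod}), we have proved the following.

\begin{theorem}\label{exist}
Up to a constant factor and null sets, exactly one self-consistent $m^*$ satisfies (\ref{inv}). Under each $M_\ell$, the resulting prior is the product of the common measure $\lambda$ for $(H_0\mu,\tau)$ and a probability law for $\eta$. This is the law of
\begin{equation}\label{rep}
\mathcal T_\ell\circ\mathcal T_{k_1}\circ\cdots\circ\mathcal T_{k_J}(0),
\end{equation}
where $k_1,k_2,\dots$ are independent draws from $(w_k)$, $J$ is the number of draws before the first $0$, and the maps use independent randomness.
\end{theorem}

We refer to this prior as S-PEP. Under $M_0$ it is the baseline prior. The J-PEP prior is the component $J=0$ of (\ref{rep}).

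Because of the last term in (\ref{map}), $\eta$ has a bounded positive density $h_\ell$ on the range of $Q_\ell$. After integrating out $H_0\mu$, the likelihood of $y$ is
$$
(2\pi\sigma^2)^{-\nu_0/2}\exp\Big\{-\frac{RSS_\ell}{2\sigma^2}-\frac n2\Big|\eta-\frac{Q_\ell y}{\sqrt n\,\sigma}\Big|^2\Big\}.
$$
Integrating this against $h_\ell(\eta)\,d\eta\,d\sigma/\sigma$, we obtain
\begin{equation}\label{bf}
BF_{\ell0}=\Big(\frac{2\pi}{n}\Big)^{q_\ell/2}\Big(\frac{RSS_0}{RSS_\ell}\Big)^{\nu_0/2}
\E\,h_\ell\Big(\frac{\chi_{\nu_0}}{\sqrt n}\,\frac{Q_\ell y}{\sqrt{RSS_\ell}}+\frac{Q_\ell\eps}{\sqrt n}\Big),
\end{equation}
which contains no arbitrary constant.

\section{The S-PEP Bayes factor}

We first check that (\ref{bic}) is not uniform for J-PEP. With $R_\ell=RSS_\ell/RSS_0$ and the substitution $t=\sin^2\phi$, the formula of \citet{fn16} reads
$$
BF^{J\text{-}PEP}_{\ell0}=\frac1{\mathrm B(\nu_\ell/2,\nu_\ell/2)}\int_0^1
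\frac{t^{\nu_0/2-1}(1-t)^{\nu_\ell/2-1}(n+t)^{\nu_\ell/2}}{(nR_\ell+t)^{\nu_0/2}}\,dt .
$$
As $R_\ell\to0$ the integral diverges at $t=0$, and is asymptotic to $n^{\nu_\ell/2}\log(1/R_\ell)$. Let $V_0\subsetneq V_k\subsetneq V_\ell$, and replace $y$ by $y+cx$ with $x\in V_k\setminus V_0$. As $c\to\infty$, both $R_k$ and $R_\ell$ are of order $c^{-2}$, so
$$
BF^{J\text{-}PEP}_{\ell k}\longrightarrow n^{-(d_\ell-d_k)/2}\,\frac{\mathrm B(\nu_k/2,\nu_k/2)}{\mathrm B(\nu_\ell/2,\nu_\ell/2)}<1 .
$$
Yet $BIC_k-BIC_\ell$ does not depend on $c$, and may be arbitrarily large.

For the rest of this section and the next, $m^*$ is \textit{any} self-consistent density; (\ref{inv}) is not needed. Set
$$
N_\ell=n-\frac{d_\ell}2=\frac{n+\nu_\ell}2,\qquad c_\ell=2^{-d_\ell/2}\pi^{-n/2}\frac{\Gamma(N_\ell)}{\Gamma(\nu_\ell/2)} .
$$
For $\mu\in V_\ell$, $s>0$ and $a\in[1/2,1]$, define
$$
\Phi_\ell^a(\mu,s)=c_\ell\int\frac{|P_\ell z|^{\nu_\ell}\;m^*(z)}{\big(s+|P_\ell z|^2+a|H_\ell z-\mu|^2\big)^{N_\ell}}\,dz .
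$$
This quantity is positive, and nonincreasing in $a$ and $s$.

Draw $(\mu,\tau)$ from (\ref{post}) and then $y\sim N_n(\mu,t^{-1}\tau^2\mathrm I_n)$. Given $z$ and $\tau$, the vector $y$ is normal with mean $H_\ell z$ and covariance $\tau^2(t^{-1}\mathrm I_n+H_\ell)$. Moreover, $\tau^{-2}$ is gamma with shape $\nu_\ell/2$ and rate $|P_\ell z|^2/2$. The density of $y$ given $z$ is thus
$$
t^{n/2}\Big(\frac2{1+t}\Big)^{d_\ell/2}c_\ell\,|P_\ell z|^{\nu_\ell}\Big(t|P_\ell y|^2+|P_\ell z|^2+\frac t{1+t}|H_\ell(z-y)|^2\Big)^{-N_\ell}.
$$
Taking $t=1$, equation (\ref{sc}) becomes
\begin{equation}\label{sc2}
m^*(z)=\sum_k w_k\,\Phi_k^{1/2}\big(H_kz,|P_kz|^2\big).
\end{equation}
Taking $t=n$, the marginal likelihood of the actual data is
\begin{equation}\label{marg}
m_\ell(y)=n^{n/2}\Big(\frac2{n+1}\Big)^{d_\ell/2}\Phi_\ell\big(H_\ell y,\,nRSS_\ell\big),\qquad \Phi_\ell:=\Phi_\ell^{n/(n+1)} .
\end{equation}

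We now use (\ref{sc2}) to compare these functions across models and arguments. Fix $\mu\in V_\ell$, $\xi\in V_k$ and $s,s'>0$, where $k=\ell$ is allowed. Put
$$
g(z)=\frac{c_\ell|P_\ell z|^{\nu_\ell}}{(s+|z-\mu|^2)^{N_\ell}},\qquad
D(x,z)=|P_kz|^2+|P_kx|^2+\tfrac12|H_k(x-z)|^2 .
$$
We have $\Phi^1_\ell(\mu,s)=\int g\,m^*$. Keeping only the $k$th term of (\ref{sc2}), we obtain
\begin{equation}\label{two}
\Phi_\ell^1(\mu,s)\ge w_kc_k\int m^*(x)|P_kx|^{\nu_k}\Big[\int g(z)D(x,z)^{-N_k}dz\Big]dx .
\end{equation}
Let $Z\sim N_n(\xi,(s'/n)\mathrm I_n)$ have density $f$. Two applications of Jensen's inequality give
\begin{equation}\label{jen}
\int g(z)D(x,z)^{-N_k}dz=\E\Big[\frac{g(Z)}{f(Z)}D(x,Z)^{-N_k}\Big]\ge\exp\Big\{\E\log\frac{g(Z)}{f(Z)}\Big\}\,\{\E D(x,Z)\}^{-N_k}.
\end{equation}
Since $(\nu_k+d_k/2)/n\le1$,
\begin{equation}\label{ed}
\E D(x,Z)\le s'+|P_kx|^2+\tfrac12|H_kx-\xi|^2 .
\end{equation}
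The right-hand side is the expression that appears in the denominator of $\Phi_k^{1/2}(\xi,s')$.

To bound the other factor in (\ref{jen}), let $\psi$ denote the digamma function. A noncentral $\chi^2$ variable is stochastically larger than a central one, so
$$
\E\log|P_\ell Z|^2\ge\log(2s'/n)+\psi(\nu_\ell/2).
$$
Also $\E\log(s+|Z-\mu|^2)\le\log(s+s'+|\xi-\mu|^2)$ and $-\E\log f(Z)=\frac n2\log(2\pi es'/n)$. Hence
\begin{equation}\label{ent}
\E\log\frac{g(Z)}{f(Z)}\ge N_\ell\log\frac{2s'}{s+s'+|\xi-\mu|^2}+\omega_\ell ,
\end{equation}
with
$$
\omega_\ell=-\frac{d_\ell}2\log2+\log\frac{\Gamma(N_\ell)}{\Gamma(\nu_\ell/2)}+\frac{\nu_\ell}2\psi\Big(\frac{\nu_\ell}2\Big)+\frac n2-N_\ell\log n .
$$
For $x>0$ we have $\psi(x)\ge\log x-1/x$, and the remainder in Stirling's formula for $\log\Gamma(x)$ lies in $[0,1/(12x)]$. Therefore
\begin{align*}
-\omega_\ell&\le\frac{d_\ell}2\log2+N_\ell\log\frac n{N_\ell}+\frac12\log\frac{2N_\ell}{\nu_\ell}+1+\frac1{6\nu_\ell}\\
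&\le\frac{1+\log2}2\,d_\ell+\frac12\log(2+d_\ell)+\frac76\ \le\ d_\ell+2 .
\end{align*}
The last step uses $\log(2+d_\ell)\le\log4+(d_\ell-2)/4$. Substituting (\ref{jen})--(\ref{ent}) in (\ref{two}) yields an inequality of Harnack type.

\begin{lemma}\label{har}
For all models $M_\ell,M_k$, all $\mu\in V_\ell$, $\xi\in V_k$ and all $s,s'>0$,
$$
\Phi_\ell^1(\mu,s)\ge w_k\,e^{-d_\ell-2}\Big(\frac{2s'}{s+s'+|\xi-\mu|^2}\Big)^{N_\ell}\Phi_k^{1/2}(\xi,s').
$$
\end{lemma}

By (\ref{sc2}), the left-hand side is finite at some point. Hence all the $\Phi_k^a$ are finite everywhere, and the Bayes factors $BF_{\ell k}=m_\ell(y)/m_k(y)$ are well defined. By monotonicity in $a$, the Lemma also holds with $\Phi_\ell$ on the left and $\Phi_k$ on the right.

We apply it along a path that joins the two points appearing in (\ref{marg}). For a pair of models write
\begin{equation}\label{lam}
\Delta=\log\frac{RSS_k}{RSS_\ell},\qquad d=\max(d_\ell,d_k),\qquad \Lambda=d+2+\log\frac1{\min(w_\ell,w_k)} .
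\end{equation}
Fix an integer $K\ge1$ and set $s_j=nRSS_\ell\,e^{j\Delta/K}$ for $0\le j\le K$. Let $\ell_0=\ell$ and $\ell_K=k$. For $0<j<K$, let $\ell_j$ be $\ell$ if $\Delta\ge0$ and $k$ otherwise. Finally, put $\mu_j=H_{\ell_j}y$.

The model changes at only one step, and one end of that step has $s$-value $n\max(RSS_\ell,RSS_k)$. At that step
$$
|\mu_j-\mu_{j+1}|^2=|P_\ell y-P_ky|^2\le2(RSS_\ell+RSS_k)\le\frac2n(s_j+s_{j+1}).
$$
The term $|\xi-\mu|^2$ in Lemma \ref{har} therefore costs, over the whole path, a factor of at most $(1+2/n)^n\le e^2$. At every step $n-d/2\le N_{\ell_j}\le n$, and
$$
\frac{2s_{j+1}}{s_j+s_{j+1}}=\frac{e^{\Delta/(2K)}}{\cosh\{\Delta/(2K)\}}\ge\exp\Big(\frac\Delta{2K}-\frac{\Delta^2}{8K^2}\Big).
$$
Multiplying the $K$ inequalities, we obtain
$$
\log\frac{\Phi_\ell(\mu_0,s_0)}{\Phi_k(\mu_K,s_K)}\ge\frac{n\Delta}2-\frac{d|\Delta|}4-2-K\Lambda-\frac{n\Delta^2}{8K}.
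$$
For $K=1+\lfloor|\Delta|\sqrt{n/(8\Lambda)}\rfloor$ we have $K\Lambda+n\Delta^2/(8K)\le\Lambda+|\Delta|\sqrt{n\Lambda/2}$. Then (\ref{marg}) gives
$$
2\log BF_{\ell k}\ge n\Delta-(d_\ell-d_k)\log\frac{n+1}2-2\Lambda-4-\Big(\sqrt{2n\Lambda}+\frac d2\Big)|\Delta| .
$$
Replacing $(n+1)/2$ by $n$ costs at most $d\log2$, and $4+d\log2\le2\Lambda$. Exchanging $\ell$ and $k$ gives the opposite bound. This proves the main result.

\begin{theorem}\label{main}
Let $m^*$ be self-consistent. For every $n$, every design, every $y$ and every pair of models, nested or not,
\begin{equation}\label{unif}
\big|-2\log BF_{\ell k}-(BIC_\ell-BIC_k)\big|\le4\Lambda+\Big(\sqrt{2n\Lambda}+\frac d2\Big)|\Delta| ,
\end{equation}
with $\Delta$, $d$ and $\Lambda$ given by (\ref{lam}).
\end{theorem}

Since $d\le\sqrt{n\Lambda}$, the right-hand side is at most $4\Lambda+2\sqrt{n\Lambda}\,|\Delta|$. Moreover, $n|\Delta|\le|BIC_\ell-BIC_k|+d\log n$, and adding a vector of $V_\ell\cap V_k$ to $y$ leaves $\Delta$ unchanged. These three observations give the following.

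\begin{corollary}\label{cor}
(a) Let the number of models, their dimensions and their probabilities be fixed. Uniformly over designs and data,
$$
-2\log BF_{\ell k}=\{1+O(n^{-1/2})\}(BIC_\ell-BIC_k)+O(1).
$$
Hence, for any sequence of designs and any law of the data, the posterior probability of a model $M_T$ tends to one in probability if and only if $BIC_\ell-BIC_T\to\infty$ in probability for all $\ell\ne T$.

(b) As $x$ ranges over $V_\ell\cap V_k$, the Bayes factor $BF_{\ell k}(y+x)$ stays bounded away from zero and infinity. If $n>4\Lambda$, its infimum over $x$ grows at least as a positive power of $RSS_k/RSS_\ell$ when this ratio tends to infinity.
\end{corollary}

Part (b) excludes the conditional Lindley paradox. It also gives information consistency between any two models, uniformly in the coefficients they share.

\section{Consistency with increasing dimensions}

When dimensions increase, the term $4\Lambda$ in (\ref{unif}) may exceed the penalty for one redundant covariate. We first remove this term from the upper bound for nested models.

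Let $V_k\subsetneq V_\ell$, $q=d_\ell-d_k$ and $\gamma=\sqrt{\Lambda/n}$, and suppose that $\gamma$ is below a small absolute constant. Note that $1/n\le\gamma^2$. The letter $C$ denotes absolute constants. Set $a=n/(n+1)$ and
$$
D_i=nRSS_i+|P_iz|^2+a|H_i(z-y)|^2\ \ (i=k,\ell),\qquad
U=\frac{nRSS_\ell}{D_\ell},\qquad W=\frac{|H_\ell(z-y)|^2}{D_\ell}.
$$
Let $\widetilde\E$ refer to the probability density for $z$ proportional to $m^*(z)|P_\ell z|^{\nu_\ell}D_\ell^{-N_\ell}$. Apply Lemma \ref{har} within $M_\ell$, with $\xi=\mu=H_\ell y$, $s=nRSS_\ell$ and $s'=(1+t)s$. It gives
$$
\widetilde\E\big\{1+tU-(a-\tfrac12)W\big\}^{-N_\ell}=\frac{\Phi_\ell^{1/2}(\mu,s')}{\Phi_\ell(\mu,s)}\le e^\Lambda\Big(\frac{2+t}{2+2t}\Big)^{N_\ell}.
$$
For each of $t=\pm\gamma$, Markov's inequality shows that, with probability at least $3/4$,
$$
1+tU-(a-\tfrac12)W\ge(4e^\Lambda)^{-1/N_\ell}\,\frac{2+2t}{2+t}\ge1+\frac t2-C\gamma^2 .
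$$
Both inequalities hold on an event of probability at least $1/2$. On this event
\begin{equation}\label{good}
|U-\tfrac12|\le C\gamma,\qquad W\le C\gamma^2,\qquad |P_\ell z|^2/D_\ell=1-U-aW\ge\tfrac14 .
\end{equation}

Put $b=(H_\ell-H_k)y$ and $b'=(H_\ell-H_k)(z-y)$. Then
$$
D_k-D_\ell=(n+1)|b|^2+2b^Tb'+\frac{|b'|^2}{n+1}\le(1+\gamma)(n+1)|b|^2+\frac{1+\gamma^{-1}}{n+1}|b'|^2 ,
$$
where $n|b|^2=(e^\Delta-1)UD_\ell$ and $|b'|^2\le WD_\ell$. If $\Delta\le\gamma$, then (\ref{good}) implies
$$
D_k/D_\ell\le1+(1+C\gamma)\Delta/2+C/n .
$$
We also have $|P_kz|\ge|P_\ell z|$, and $c_k/c_\ell\ge2^{q/2}$ by the log-convexity of $\Gamma$. Therefore
$$
\frac{\Phi_k(H_ky,nRSS_k)}{\Phi_\ell(H_\ell y,nRSS_\ell)}
\ge2^{q/2}\,\widetilde\E\Big[\Big(\frac{|P_\ell z|^2}{D_\ell}\Big)^{q/2}\Big(\frac{D_\ell}{D_k}\Big)^{N_k}\Big]
\ge2^{-q/2-1}e^{-(1+C\gamma)n\Delta/2-C}.
$$
If instead $\Delta>\gamma$, the right-hand side of (\ref{unif}) is at most $6n\gamma\Delta$. In both cases we conclude that
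\begin{equation}\label{nest}
BF_{\ell k}\le C\,(4/n)^{q/2}\exp\{(1+C\gamma)\,n\Delta/2\}.
\end{equation}

Now let $y=\mu_T+\sigma\eps$ with $\mu_T\in V_T$, where the model space, the probabilities and the parameters may all depend on $n$. Define
$$
\Lambda_n=\max_\ell d_\ell+2+\max_\ell\log\frac1{w_\ell},\qquad
\alpha_\ell=\frac{|P_\ell\mu_T|^2}{\sigma^2},\qquad
L_n=\min_{V_\ell\not\supseteq V_T}n\log\Big(1+\frac{\alpha_\ell}n\Big),
$$
with an empty minimum equal to $\infty$. There are at most $e^{\Lambda_n}$ models. We assume that, for some fixed $\rho\in(0,1)$,
\begin{equation}\label{cond}
\frac{\Lambda_n}n\to0,\qquad
\sum_{V_\ell\supsetneq V_T}\Big\{\frac{w_\ell}{w_T}\,n^{-\rho(d_\ell-d_T)/2}\Big\}^\rho\to0,\qquad
\frac{L_n}{\Lambda_n+d_T\log n}\to\infty .
\end{equation}
We take $k=T$ in (\ref{lam}) and write $\gamma_n=\sqrt{\Lambda_n/n}$.

If $V_\ell\supsetneq V_T$, then $e^{-\Delta}$ has the Beta$(\nu_\ell/2,q/2)$ law. For $t=\rho(1+C\gamma_n)n/2$ and large $n$, we have $\nu_\ell/2-t\ge(1-\rho)n/4$. Thus
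$$
\log\E e^{t\Delta}=\int_0^{q/2}\Big\{\psi\Big(\frac{\nu_\ell}2+x\Big)-\psi\Big(\frac{\nu_\ell}2-t+x\Big)\Big\}dx
\le\frac{qt}2\,\psi'\Big(\frac{\nu_\ell}2-t\Big)\le C_\rho\,q ,
$$
with $C_\rho$ depending only on $\rho$. By (\ref{nest}), $\E\,BF_{\ell T}^{\,\rho}\le n^{-\rho^2q/2}$ for all these models once $n$ is large. Since $x\mapsto x^\rho$ is subadditive, (\ref{cond}) shows that the sum of their posterior odds against $M_T$ tends to zero in probability.

If $V_\ell\not\supseteq V_T$, we write
$$
RSS_\ell/\sigma^2=\alpha_\ell+2\eps^TP_\ell\mu_T/\sigma+|\eps|^2-|H_\ell\eps|^2 .
$$
The cross term is below $-\alpha_\ell/4$ with probability at most $e^{-\alpha_\ell/128}$. Also $|H_\ell\eps|^2>\alpha_\ell/4$ with probability at most $2^{d_\ell/2}e^{-\alpha_\ell/16}$. We have $\alpha_\ell\ge L_n$, and $RSS_T/\sigma^2\le|\eps|^2\le2n$ with probability tending to one. By a union bound, with probability tending to one all these models satisfy
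$$
-n\Delta\ge n\log\{1+\alpha_\ell/(4n)\}\ge L_n/4 .
$$
On this event Theorem \ref{main} gives
$$
2\log\Big(\frac{w_\ell}{w_T}BF_{\ell T}\Big)\le-(1-2\gamma_n)\frac{L_n}4+d_T\log n+6\Lambda_n .
$$
The sum of these odds, over at most $e^{\Lambda_n}$ models, also tends to zero. We have proved the following.

\begin{theorem}\label{high}
Under (\ref{cond}), for any self-consistent choices of $m^*$, the posterior probability of $M_T$ tends to one in probability.
\end{theorem}

With $p$ covariates, the first two conditions in (\ref{cond}) hold for the uniform prior on all subsets when $p\le n^{c}$ with $c<1/2$; take $\rho^2>2c$. They also hold for $w_\ell\propto p^{-cq_\ell}$ with $c>1$, restricted to $q_\ell\le q_{\max}$, when $q_{\max}\log p=o(n)$; take $\rho=1/c$. The third condition bounds the signal only from below. For comparison, the $g$-prior analysis of \citet{ywj} bounds $|\mu_T|/\sigma$ from above in terms of $g$, although it allows weaker minimal signals than (\ref{cond}) does.

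\section{Two special cases}

In this section we return to the S-PEP prior of Theorem \ref{exist} and evaluate it in two settings.

\medskip\noindent\textit{Two models.}
Let $\mathcal M=\{M_0,M_1\}$ and $\nu=\nu_1$. On the range of $Q_1$, the map (\ref{map}) is
$$
\mathcal T_1(\eta)=\sqrt F\,(\eta+Q_1\eps)+Q_1\eps',
$$
where $F$ has the $F_{\nu,\nu}$ law and is independent of $Q_1\eps$ and $Q_1\eps'$. By (\ref{rep}), $\eta$ is a scale mixture of the laws $N(0,GQ_1)$, where
$$
G\overset{\mathcal D}{=}(1+F)+FI\,G .
$$
Here $I$ is Bernoulli$(w_1)$, and $F$, $I$, $G$ on the right are independent. The moments
$$
\E F^x=\Gamma(\nu/2+x)\,\Gamma(\nu/2-x)/\Gamma(\nu/2)^2
$$
increase from $1$ to $\infty$ on $[0,\nu/2)$. Hence $w_1\E F^\kappa=1$ has a unique root $\kappa\in(0,\nu/2)$.

We use the theorem of \citet{kes}, in the form given by \citet[Theorem 4.1]{gol}. Suppose that $G\overset{\mathcal D}{=}S+AG$, with $S>0$, $A\ge0$ and $(S,A)$ independent of $G\ge0$. Suppose also that $\E A^\kappa=1$, $\E A^\kappa\log^+A<\infty$ and $\E S^\kappa<\infty$, and that $\log A$ is non-arithmetic given $A>0$. Then $x^\kappa\Pr(G>x)$ has a finite positive limit as $x\to\infty$. These conditions hold for $S=1+F$ and $A=FI$.

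The prior is thus a mixture of $g$-priors with $g=nG\ge1$. With $R=RSS_1/RSS_0=e^{-\Delta}$, the standard formula \citep{lia} gives, for fixed $n$,
$$
BF_{10}=\E\frac{(1+g)^{\nu/2}}{(1+gR)^{\nu_0/2}}\asymp R^{-\nu/2}\,\E\frac{(gR)^{\nu/2}}{(1+gR)^{\nu_0/2}} .
$$
The last expectation is at least a constant times $\Pr(1<gR\le2)$. It is at most
$$
\E\min(gR,1)^{\nu/2}=\frac\nu2\int_0^1t^{\nu/2-1}\Pr(gR>t)\,dt .
$$
Both bounds are of order $R^\kappa$ as $R\to0$, because $\kappa<\nu/2$.

Finally, $\log\E F^x=\int_0^x\{\psi(\nu/2+u)-\psi(\nu/2-u)\}\,du$. For $x=c\sqrt n$ and fixed $d_1$, this tends to $2c^2$ as $n\to\infty$. Monotonicity in $x$ then locates $\kappa$, and we have the following.

\begin{theorem}\label{sharp}
For two models and fixed $n$,
$$
2\log BF_{10}=(n-d_1-2\kappa)\Delta+O(1)\qquad\mbox{as }\Delta\to\infty .
$$
Moreover, $2\kappa\sim\sqrt{2n\log(1/w_1)}$ as $n\to\infty$ with $d_1$ and $w_1$ fixed.
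\end{theorem}

The left-hand side of (\ref{unif}) is then $(d_1+2\kappa)\Delta+O(1)$. Since $\Lambda/\log(1/w_1)\to1$ as $w_1\to0$, the term $\sqrt{2n\Lambda}$ in Theorem \ref{main} cannot be replaced by $\sqrt{cn\Lambda}$ for any $c<2$.

\medskip\noindent\textit{Regular designs.}
Fix $p$, the subsets of covariates that define the models, and their probabilities. Let $\widetilde X$ be the centered covariate matrix, and suppose that $\Sigma_n=\widetilde X^T\widetilde X/n$ tends to a positive definite $\Sigma$. We identify the column space of $\widetilde X$ with $\R^p$ through the isometry $\widetilde Xb/\sqrt n\mapsto\Sigma_n^{1/2}b$. Then $\eta=\Sigma_n^{1/2}\beta/\sigma$, where $\beta$ is the vector of slopes. Moreover, $Q_\ell$ tends to the projection $\Pi_\ell$ on the span of the corresponding columns of $\Sigma^{1/2}$.

For tight $\eta$, the scalar factor in (\ref{map}) tends to one in probability. The law of $(J,k_1,\dots,k_J)$ does not depend on $n$. Conditioning on it, we see that (\ref{rep}) converges in law to the mixture of $N(0,\Omega_\ell)$ over
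\begin{equation}\label{omega}
\Omega_\ell=2\sum_{j=0}^J\big(\Pi_\ell\Pi_{k_1}\cdots\Pi_{k_j}\big)\big(\Pi_\ell\Pi_{k_1}\cdots\Pi_{k_j}\big)^T .
\end{equation}
Let $h_\ell^\infty$ be the density of this mixture on the range of $\Pi_\ell$.

We have $h_\ell(x)=(2\pi)^{-q_\ell/2}\,\E\exp(-|x-\xi|^2/2)$, where $\xi$ is the first term of the outermost map in (\ref{rep}). The vector $\xi$ converges in law by the same argument. Hence these functions of $x\in\R^p$ converge pointwise, and their limit is $h^\infty_\ell$ on the range of $\Pi_\ell$. They are uniformly bounded and uniformly Lipschitz, so we may pass to the limit in (\ref{bf}).

Suppose further that $\Sigma=\mathrm I_p$ and that covariates enter the model independently with probability $\theta\in(0,1)$. For $i$ in $M_\ell$, let $G_i-1$ be the length of the initial run of $k_1,k_2,\dots$ that contain covariate $i$. Then (\ref{omega}) is diagonal with entries $2G_i$. The $G_i$ are independent, with $\Pr(G_i=j)=(1-\theta)\theta^{j-1}$, so each coordinate has density
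\begin{equation}\label{slab}
f_\theta(x)=(1-\theta)\sum_{j\ge1}\theta^{j-1}(4\pi j)^{-1/2}e^{-x^2/(4j)} .
\end{equation}
For $0<c<\log(1/\theta)$, the inequality $cj+x^2/(4j)\ge|x|\sqrt c$ gives $f_\theta(x)=O(e^{-|x|\sqrt c})$. The single term with $j$ nearest to $|x|/\{2\sqrt{\log(1/\theta)}\}$ gives a matching lower bound on the logarithmic scale. We summarize as follows.

\begin{theorem}\label{limit}
In a regular design, the S-PEP prior of $\Sigma_n^{1/2}\beta/\sigma$ under $M_\ell$ converges to the normal mixture defined by (\ref{omega}). If $Q_\ell y/\sqrt{RSS_\ell}\to\widehat\eta$, then
$$
BF_{\ell0}=\Big(\frac{2\pi}n\Big)^{q_\ell/2}\Big(\frac{RSS_0}{RSS_\ell}\Big)^{\nu_0/2}\big\{h_\ell^\infty(\widehat\eta)+o(1)\big\}.
$$
If $\Sigma=\mathrm I_p$ and covariates are included independently with probability $\theta$, then under the limiting prior the included $\beta_i/\sigma$ are independent with density (\ref{slab}), and $\log f_\theta(x)\sim-|x|\sqrt{\log(1/\theta)}$ as $|x|\to\infty$.
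\end{theorem}

The corresponding limit for J-PEP is $N(0,2)$, the first component of (\ref{slab}).

\section{Discussion}

Requiring the imaginary data to follow the analyst's own predictive distribution determines a unique invariant PEP prior. The same requirement turns the approximation (\ref{bic}) into a finite-sample inequality that holds for all designs and all data. The reason is visible in (\ref{two}). Part of the imaginary data comes from each model, so no model can have a very small prior density close to a point that a competitor supports.

The S-PEP prior depends on the model space and on the probabilities $w_\ell$. Its Bayes factor is available as the expectation (\ref{bf}) over the exact draws (\ref{rep}); the efficiency of this computation has not been studied here. Uniqueness is proved only under (\ref{inv}), whereas Theorems \ref{main} and \ref{high} apply to every solution of (\ref{sc}).

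\begin{thebibliography}{99}

\bibitem[Berger et~al.(1998)]{bpv}
Berger, J.O., Pericchi, L.R. and Varshavsky, J.A. (1998). Bayes factors and marginal distributions in invariant situations. \textit{Sankhy\=a A} 60, 307--321.

\bibitem[Cano and Salmer\'on(2013)]{cs}
Cano, J.A. and Salmer\'on, D. (2013). Integral priors and constrained imaginary training samples for nested and non-nested Bayesian model comparison. \textit{Bayesian Analysis} 8, 361--380.

\bibitem[Cano et~al.(2008)]{csr}
Cano, J.A., Salmer\'on, D. and Robert, C.P. (2008). Integral equation solutions as prior distributions for Bayesian model selection. \textit{TEST} 17, 493--504.

\bibitem[Casella et~al.(2009)]{cas}
Casella, G., Gir\'on, F.J., Mart\'{\i}nez, M.L. and Moreno, E. (2009). Consistency of Bayesian procedures for variable selection. \textit{Annals of Statistics} 37, 1207--1228.

\bibitem[Fouskakis et~al.(2020)]{fip}
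Fouskakis, D., Innocent, J.K. and Pericchi, L. (2020). Power-expected-posterior prior Bayes factor consistency for nested linear models with increasing dimensions. \textit{Statistical Theory and Related Fields} 4, 162--171.

\bibitem[Fouskakis and Ntzoufras(2016)]{fn16}
Fouskakis, D. and Ntzoufras, I. (2016). Limiting behavior of the Jeffreys power-expected-posterior Bayes factor in Gaussian linear models. \textit{Brazilian Journal of Probability and Statistics} 30, 299--320. arXiv:1307.2435.

\bibitem[Fouskakis and Ntzoufras(2017)]{fn17}
Fouskakis, D. and Ntzoufras, I. (2017). Information consistency of the Jeffreys power-expected-posterior prior in Gaussian linear models. \textit{Metron} 75, 371--380.

\bibitem[Fouskakis and Ntzoufras(2022)]{fn22}
Fouskakis, D. and Ntzoufras, I. (2022). Power-expected-posterior priors as mixtures of $g$-priors in normal linear models. \textit{Bayesian Analysis} 17, 1073--1099.

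\bibitem[Fouskakis et~al.(2015)]{fnd}
Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. \textit{Bayesian Analysis} 10, 75--107.

\bibitem[Goldie(1991)]{gol}
Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. \textit{Annals of Applied Probability} 1, 126--166.

\bibitem[Hobert and Robert(2004)]{hr}
Hobert, J.P. and Robert, C.P. (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. \textit{Annals of Applied Probability} 14, 1295--1305.

\bibitem[Kesten(1973)]{kes}
Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \textit{Acta Mathematica} 131, 207--248.

\bibitem[Liang et~al.(2008)]{lia}
Liang, F., Paulo, R., Molina, G., Clyde, M.A. and Berger, J.O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \textit{Journal of the American Statistical Association} 103, 410--423.

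\bibitem[P\'erez and Berger(2002)]{pb}
P\'erez, J.M. and Berger, J.O. (2002). Expected-posterior prior distributions for model selection. \textit{Biometrika} 89, 491--511.

\bibitem[Porwal and Rodriguez(2026)]{pr}
Porwal, A. and Rodriguez, A. (2026). Dirichlet process mixtures of block $g$ priors for model selection and prediction in linear models. arXiv:2411.00471, version of May 2026.

\bibitem[Salmer\'on et~al.(2026)]{scr}
Salmer\'on, D., Cano, J.A. and Robert, C.P. (2026). On integral priors for multiple comparison in Bayesian model selection. \textit{International Statistical Review}, doi:10.1111/insr.70028.

\bibitem[Som et~al.(2014)]{shm14}
Som, A., Hans, C.M. and MacEachern, S.N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

\bibitem[Som et~al.(2016)]{shm16}
Som, A., Hans, C.M. and MacEachern, S.N. (2016). A conditional Lindley paradox in Bayesian linear models. \textit{Biometrika} 103, 993--999.

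\bibitem[Yang et~al.(2016)]{ywj}
Yang, Y., Wainwright, M.J. and Jordan, M.I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \textit{Annals of Statistics} 44, 2497--2532.

\end{thebibliography}

\end{document}
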